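# A SHORT PROOF OF THE NEGATIVE-CYCLE CRITERION FOR THE INDEPENDENT ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

### Abstract

Fujishige proved that an independent matching in a finite bipartite graph with real weights has minimum weight for its cardinality if and only if its auxiliary graph has no negative cycle. We give a short proof directly from the independence axioms. The main step is to choose one vertex of a negative cycle at which a partial sum of the arc lengths is smallest. This choice replaces the simultaneous-exchange lemma and the counting of shortcut cycles used in the standard proofs.

## 1. Introduction

The independent assignment problem of M. Iri and N. Tomizawa [7] is the assignment problem with a matroid constraint on each side of the bipartite graph. S. Fujishige [6, Theorem 5.1] characterized its optimal solutions of each cardinality by the absence of negative cycles in an auxiliary graph. His proof of sufficiency uses Hall's theorem and the decomposition of an Euler graph. For necessity, which is the harder half, he exchanges arcs along a negative cycle with the fewest arcs. To show that independence is preserved, he builds a second graph on the exchange arcs, proves it acyclic by summing the lengths of a family of shortcut cycles, and applies a lemma on simultaneous exchanges.

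The same criterion holds for weighted matroid intersection; see C. Brezovec, G. Cornuéjols and F. Glover [2], and K. Murota [9] for valuated matroids. The simplest earlier proof known to us is in A. Schrijver's book [10, Theorem 41.5], to which recent work such as [1] refers. It rests on three results: R. A. Brualdi's exchange bijection [3], S. Krogdahl's unique-perfect-matching lemma [8], and a lemma that extracts a smaller cycle from an Euler graph built with a second perfect matching. The criterion also follows from A. Frank's weight splitting [5], which he obtains by analysing a primal-dual algorithm, again with a simultaneous-exchange lemma.

The proof below uses none of these results. We keep Fujishige's choice of a negative cycle with the fewest arcs. If the exchange creates a circuit, we select one vertex of that circuit by minimizing a partial sum. Redirecting the single arc that enters this vertex then gives a negative cycle with fewer arcs.

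The selection rule is the one in the classical cycle lemma [4,11], also known from the puzzle of gas stations on a circular road. Our contribution is its use at this point, which we have not found in the literature. The proof of sufficiency is the familiar potential argument (cf. [5,7,9]), and the two lemmas of Section 2 are standard. We prove all of them, so that no outside result is needed.

## 2. Definitions and Preliminary Lemmas

We write $I+v$ for $I\cup\{v\}$ and $I-u$ for $I-\{u\}$. For a real function $p$ and a finite set $X$, we put $p(X)=\sum_{x\in X}p(x)$.

A matroid $M(V,F)$ consists of a finite set $V$ and a nonempty family $F$ of its subsets, called independent, such that

(i) subsets of independent sets are independent;

(ii) if $I,J\in F$ and $|I|<|J|$, then $I+v\in F$ for some $v\in J-I$.

A circuit is a minimal subset of $V$ not in $F$. The closure of an independent set $I$ is

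$$(2.1)\qquad cl(I)=I\cup\{v\in V\mid I+v\notin F\}.$$

The first lemma is the local optimality test for one matroid.

**Lemma 2.1 :** Let $I\in F$ and $p:V\to\mathbb R$. Assume that $p(v)\le p(u)$ whenever $u\in I$, $v\notin I$ and $I-u+v\in F$. Then $p(J)\le p(I)$ for every $J\in F$ with $|J|=|I|$.

(Proof) We use induction on $|I-J|$, the case $J=I$ being trivial. Take $u\in I-J$ with $p(u)$ smallest. By (ii), there is $v\in J-I$ with $I-u+v\in F$, and then there is $u'\in I-J$ with $J-v+u'\in F$. Since $p(v)\le p(u)\le p(u')$, induction gives $p(J)\le p(J-v+u')\le p(I)$. Q.E.D.

The second lemma is a form of the fact that a circuit and a cocircuit never share exactly one element.

**Lemma 2.2 :** Let $C$ be a circuit, and let $K+v\in F$ with $v\in C-K$. Then $K+v'\in F$ for some $v'\in C-K$ other than $v$.

(Proof) Extend $C-v$ to a maximal independent subset $D$ of $K\cup C$. Then $v\notin D$, and $|D|\ge|K+v|$ by (ii). Applying (ii) to $K$ and $D$ gives $v'$. Q.E.D.

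## 3. Formulation of the Problem

Let $G(V_1,V_2;A)$ be a finite bipartite graph with arc set $A\subseteq V_1\times V_2$ and weights $w:A\to\mathbb R$. Let $M_1(V_1,F_1)$ and $M_2(V_2,F_2)$ be matroids. For $B\subseteq A$, the set of ends of $B$ in $V_i$ is written $\partial_iB$. We call $B$ an $r$-independent matching if

$$(3.1)\qquad |B|=|\partial_iB|=r\quad\text{and}\quad\partial_iB\in F_i\qquad(i=1,2).$$

The problem is to minimize $w(B)$ subject to (3.1). The independent assignment problem is the case where $r$ is as large as possible.

## 4. The Auxiliary Graph of an Independent Matching

Fix an $r$-independent matching $B$ and put $I_i=\partial_iB$. The auxiliary graph $\bar G_B$ of [6] has the vertices of $G$ and two further vertices $s,t$. Its arcs are

- the arcs $(x,y)\in A-B$, of length $w(x,y)$;
- the arcs $(y,x)$ with $(x,y)\in B$, of length $-w(x,y)$, which form the set $B^*$;
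- the arcs of the following four sets, all of length zero, where $cl_i$ is the closure in $M_i$:

$$(4.1)\qquad\begin{aligned}
A_1&=\{(u,v)\mid u\in I_1,\ v\in cl_1(I_1)-I_1,\ v\notin cl_1(I_1-u)\},\\
A_2&=\{(v,u)\mid u\in I_2,\ v\in cl_2(I_2)-I_2,\ v\notin cl_2(I_2-u)\},\\
S_1&=\{(u,s)\mid u\in I_1\}\cup\{(s,v)\mid v\in V_1-cl_1(I_1)\},\\
S_2&=\{(t,u)\mid u\in I_2\}\cup\{(v,t)\mid v\in V_2-cl_2(I_2)\}.
\end{aligned}$$

Walks, paths and cycles are directed, and paths and cycles do not repeat vertices. The length $\ell(P)$ of a walk $P$ is the sum of its arc lengths, and $P$ is negative if $\ell(P)<0$. A negative closed walk contains a negative cycle. The path from $x$ to $y$ along a cycle $L$ is written $L[x,y]$.

It is convenient to bypass $s$ and $t$. Let $H_B$ arise from $\bar G_B$ by adding an arc $(x,y)$ of length zero for each path $x\to s\to y$ or $x\to t\to y$, and then deleting $s$ and $t$. A closed walk in either graph gives one of equal length in the other. Hence *$\bar G_B$ has a negative cycle if and only if $H_B$ has one.*

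The arcs of $H_B$ are those of $A-B$ and $B^*$, together with the zero-length arcs

$$(4.2)\qquad\begin{aligned}
E_1&=\{(u,v)\mid u\in I_1,\ v\in V_1-I_1,\ I_1-u+v\in F_1\},\\
E_2&=\{(v,u)\mid u\in I_2,\ v\in V_2-I_2,\ I_2-u+v\in F_2\}.
\end{aligned}$$

Indeed, by (2.1) the arcs of $E_i$ with $v\in cl_i(I_i)$ form $A_i$. If $v\notin cl_i(I_i)$, then $I_i-u+v\in F_i$ for every $u\in I_i$, and these pairs are exactly the added arcs.

## 5. The Fundamental Theorem

**Theorem 5.1** (Fujishige [6]) **:** Let $r$ be a positive integer. An $r$-independent matching $B$ has minimum weight among all $r$-independent matchings if and only if $\bar G_B$ has no negative cycle.

(Proof) By Section 4 we may work in $H_B$.

(I) "if" part : Let $p(x)$ be the least length of a walk in $H_B$ ending at $x$, the walk with no arcs being allowed. This minimum exists because no cycle is negative, and $p(y)\le p(x)+\ell(x,y)$ for every arc $(x,y)$ of $H_B$. Thus the reduced weight

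$$w_p(x,y)=w(x,y)+p(x)-p(y)$$

is nonnegative on $A-B$ and nonpositive on $B$. Consequently $w_p(B')\ge w_p(B)$ for every $r$-independent matching $B'$.

Moreover, $p$ does not increase along arcs of $E_1\cup E_2$. Lemma 2.1 therefore applies to $I_1$ with $p$ and to $I_2$ with $-p$. Comparing term by term, we obtain

$$(5.1)\qquad w(B')=w_p(B')-p(\partial_1B')+p(\partial_2B')\ \ge\ w_p(B)-p(I_1)+p(I_2)=w(B).$$

(II) "only if" part : Suppose that $H_B$ has a negative cycle, and let $L$ be one with the fewest arcs. Form $B'$ from $B$ by adding the arcs of $A-B$ on $L$ and removing the arcs whose reversals are on $L$. Then $w(B')=w(B)+\ell(L)<w(B)$. Also $|B'|=r$, since $L$ crosses between $V_1$ and $V_2$ equally often in the two directions.

It remains to verify (3.1) for $B'$. We treat $i=1$; the case $i=2$ follows by reversing all arcs and interchanging the two sides.

Each vertex of $V_1$ gains at most one arc, and does so only if it lies on $L$. A vertex of $I_1$ on $L$ loses its old arc, because it can be entered only through $B^*$. Hence $|\partial_1B'|=r$.

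Assume that $\partial_1B'$ contains a circuit $C$. The set $C-I_1$ is nonempty and lies on $L$. List its vertices as $v_1,\dots,v_k$ in their order along $L$, and put $d_j=\ell(L[v_1,v_j])$, with $d_1=0$. **Let $m$ be the first index at which $d_j$ is smallest.** Then

$$(5.2)\qquad \ell(L[v_j,v_m])=\begin{cases}d_m-d_j<0&\text{if } j<m,\\ \ell(L)+d_m-d_j<0&\text{if } j>m.\end{cases}$$

Since $v_m\notin I_1$, the cycle $L$ enters $v_m$ by an arc $(u,v_m)\in E_1$. The vertex $u$ loses its old arc and gains none, so $u\notin C$. Lemma 2.2, with $K=I_1-u$ and $v=v_m$, now gives an index $j\ne m$ with $I_1-u+v_j\in F_1$, that is, $(u,v_j)\in E_1$.

Replace the last arc $(u,v_m)$ of the path $L[v_j,v_m]$ by $(u,v_j)$. Both arcs have length zero, so by (5.2) the result is a negative cycle. Its vertices lie on $L$ and do not include $v_m$, which contradicts the choice of $L$.

Thus $B'$ is an $r$-independent matching lighter than $B$. Q.E.D.

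## 6. Application to the Primal-Type Algorithm

The algorithm of [6] starts from an independent matching of largest cardinality and exchanges arcs along a suitable negative cycle of $\bar G_B$ as long as a negative cycle exists. Remark 2 of [6] states, without a separate proof, that the following condition on the cycle suffices. The argument of Section 5 gives this as well.

**Corollary 6.1 :** Let $B$ be an $r$-independent matching and $L$ a negative cycle of $\bar G_B$. Assume that no path on $L$ is closed into a negative cycle by a single arc of $\bar G_B$ outside $L$. Then exchanging arcs along $L$ gives an $r$-independent matching lighter than $B$.

(Proof) Apply part (II) to the cycle of $H_B$ obtained from $L$ by bypassing $s$ and $t$. Minimality was used there only in the final contradiction. So if the conclusion fails, say on $V_1$, we obtain $u$, $v_m$ and $v_j\ne v_m$ as before, with $(u,v_j)\in E_1$ and $L[v_j,u]$ negative.

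If $(u,v_j)\in A_1$, this arc is outside $L$ and closes $L[v_j,u]$ into a negative cycle. Otherwise $v_j\notin cl_1(I_1)$, so $L$ enters $v_j$ from $s$. Then $(u,s)$ is outside $L$, since $v_j\ne v_m$, and it closes $L[s,u]$ into a negative cycle. Both cases contradict the assumption. Q.E.D.

Remark 1 : Since $\bar G_B$ has no parallel arcs, a negative cycle with the fewest arcs satisfies the assumption of Corollary 6.1. Each exchange lowers the weight, so the algorithm stops after finitely many steps. Its final matching is optimal by Theorem 5.1.
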